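\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{indentfirst}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{remark}[Theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Stwo}{\mathcal{S}^{2}}
\newcommand{\BMO}{L^{2,\mathrm{BMO}}_{\mathbb{F}}}

\begin{document}
\title{Sharp BMO thresholds for a robust stochastic control problem with monotone mean-variance cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Hua and Luo solved the monotone mean-variance problem for the scalar state equation $dX=(AX+u'B)dt+(XC'+u'D)dW$ with $A$ in BMO and $B,C$ bounded. Keeping their Brownian filtration and their bounded, uniformly nondegenerate $D$, we determine exactly which BMO-type bounds on $A$, $D^{-1}B$ and $C$ guarantee that their solution remains valid. The answer is given by one explicit function of two variables. It yields a threshold for the state equation, one for the Riccati equation and one for the control problem. At and beyond these thresholds we construct coefficients for which, respectively, the state is not square integrable, the Riccati equation has no positive solution, and the optimal value is infinite, or is finite and not attained. The main tool is a sharp maximal inequality for a pair of BMO martingales. Applications to portfolio selection are given.
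\end{abstract}
\textbf{MSC-classification}: 93E20, 60H30, 60G44, 91G10.

\section{Introduction}

The mean-variance (MV) criterion of Markowitz \cite{Mark} may rank a payoff below a smaller one. Maccheroni et al. \cite{MMRT} removed this defect by passing to monotone mean-variance (MMV) preferences, whose maximization is a robust control problem. In many models with continuous prices the two criteria nevertheless select the same strategy, see \cite{TZ,SL,SZ,HSX}. Semimartingale models, in which they may differ, are studied in \cite{Cer,CRS}. Hu, Shi and Xu \cite{HSX} asked for a solution of the MMV problem with a random interest rate. For complete markets this was given by Chen, Hua and Luo \cite{CHL}, who treated the state equation
$$
dX_t=(A_tX_t+u_t'B_t)dt+(X_tC_t'+u_t'D_t)dW_t,\qquad X_0=x\in\R,
$$
when $\int A\,dW$ is a BMO martingale, $B,C,D$ are bounded and $D$ is uniformly nondegenerate. They expressed the common solution of the MMV and MV problems through two backward stochastic differential equations (BSDEs).

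Linear equations with BMO coefficients are governed by reverse H\"older inequalities, see Delbaen et al. \cite{DMSSS} and Delbaen and Tang \cite{DT}. The latter paper also gives sufficient conditions for solvability in terms of small BMO norms on suitable time slices. Frei, Mocha and Westray \cite{FMW} found a sharp condition, in terms of dynamic exponential moments, for power utility with a BMO market price of risk. For a single martingale $M$, Kazamaki's criterion \cite[Theorem 3.1]{Kaz} makes $\mathcal{E}(M)$ square integrable if $\|M\|_{\mathrm{BMO}_2}<0.049$. The analogous question for a single Muckenhoupt weight on an interval was answered exactly by Korenovskii \cite{Kor} and Vasyunin \cite{Vas}. These results do not locate the limits of \cite{CHL}. Indeed, with $\lambda=D^{-1}B$, the state price density of the above equation is
$$
H_t=\exp\left(\int_0^t(\lambda_r'C_r-A_r)dr\right)\mathcal{E}\left(-\int\lambda'dW\right)_t .
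$$
It involves two martingales, and their covariation is of the same order as their quadratic variations.

In this paper we find these limits. Let $a_+,a_-,b,c$ bound the conditional expectations of the integrals of $A^+,A^-,|\lambda|^2,|C|^2$ over short time intervals, in the sense of \eqref{norms} below. The assumptions of \cite{CHL} allow all four numbers to be taken equal to zero. Put
\begin{equation}\label{Psi}
\Psi(b,c):=\inf_{m>0,\ 0<k<1+m}\left\{\frac{mb}{2}+\frac{c}{2k}+\int_0^1\frac{g\,dg}{m+g-kg^2}\right\}.
\end{equation}
With $D$ as in \cite{CHL}, we prove that these bounds guarantee
\begin{itemize}
\item a square integrable state for every square integrable control if and only if $a_++\Psi(c,0)<\frac12$ (Theorem \ref{state});
\item a positive solution of the Riccati BSDE if and only if $a_-+\Psi(b,c)<1$ (Theorem \ref{main});
\item a finite optimal value if and only if $a_-+\Psi(b,c)<\frac12$, and in this case the optimal pair and the value are given by the formulas of \cite{CHL} (Theorems \ref{pair} and \ref{main}).
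\end{itemize}
In the last statement we optimize over the square integrable controls with square integrable state. The same inequality is necessary to guarantee an optimal control even if the value is assumed to be finite. All counterexamples cover the case of equality. The thresholds concern classes of coefficients, and a particular model beyond them may well be solvable. In contrast, the MMV and MV values agree without any bound on $A,B,C$ (Theorem \ref{equal}). Incomplete markets and the reinsurance model of \cite{CHL} are not considered.

The number $1/\Psi(b,0)$ is the Korenovskii--Vasyunin exponent of a weight with $A_\infty$ characteristic $e^{b/2}$, so this section of $\Psi$ is a known constant. To our knowledge the function $\Psi(b,c)$ for $c>0$, the corresponding inequality and its extremals are new. They do not follow by combining the one-martingale case with the Cauchy--Schwarz inequality (Remark \ref{strict}). Our method is to identify the critical exponent of $H$ with the reciprocal of the best bound for $\E[\sup_t\ln H_t]$. The latter problem becomes one-dimensional after the introduction of two Lagrange multipliers. It is solved by stopping at a fixed drawdown, a device we take from Az\'ema and Yor \cite{AY} and Dubins and Schwarz \cite{DS}.

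Section \ref{s2} sets up the problem and the classes of coefficients. Section \ref{s3} contains the maximal inequality, the extremal coefficients and the threshold for the state equation. Section \ref{s4} compares the robust problem with the MV problem. In Section \ref{s5} we solve the two BSDEs, obtain the optimal pair and prove sharpness. Section \ref{s6} is devoted to portfolio selection.

\section{Formulation of the problem}\label{s2}

Fix $T>0$ and $n\geqslant1$. Let $W$ be an $n$-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal{F},\mathbb{P})$, with augmented filtration $\mathbb{F}=\{\mathcal{F}_t\}_{t\leqslant T}$. Processes are progressively measurable, stopping times take values in $[0,T]$ unless stated otherwise, and $\E_\tau=\E[\,\cdot\mid\mathcal{F}_\tau]$. A prime denotes transposition, and a dot the derivative of a function of one variable. The constant $K$ may change from line to line.

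We write $L^2_{\mathbb{F}}$ for the $\R^n$-valued processes with $\E\int_0^T|\varphi_t|^2dt<\infty$, and $\Stwo$ for the continuous real processes with $\E[\sup_t|X_t|^2]<\infty$. For a process $f\geqslant0$ define
\begin{equation}\label{norms}
\|f\|_*:=\sup_\tau\left\|\E_\tau\int_\tau^Tf_tdt\right\|_\infty,\qquad
[f]:=\lim_{\varepsilon\downarrow0}\,\sup_\tau\left\|\E_\tau\int_\tau^{(\tau+\varepsilon)\wedge T}f_tdt\right\|_\infty .
\end{equation}
The space $\BMO$ consists of the $\varphi$ with $\||\varphi|^2\|_*<\infty$. The quantity $[f]$ is a deterministic-time variant of the slicing of BMO norms used in \cite{DT,GY}. It is subadditive, $[f]\leqslant\|f\|_*$, and $[f]<\infty$ implies $\|f\|_*<\infty$. By H\"older's inequality,
\begin{equation}\label{sub}
[f]=0\quad\text{whenever }\|f^q\|_*<\infty\text{ for some }q>1 .
\end{equation}

We use two standard facts, see \cite[Chapter VI]{DM}. If $U$ is continuous and nondecreasing and $\E_\sigma[U_T-U_\sigma]\leqslant s$ for all stopping times $\sigma$, then the energy inequalities $\E_\tau[(U_T-U_\tau)^j]\leqslant j!\,s^j$ hold, and therefore
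\begin{equation}\label{energy}
\E_\tau\big[e^{p(U_T-U_\tau)}\big]\leqslant\frac1{1-ps}\qquad\text{for }p>0,\ ps<1 .
\end{equation}
Moreover, integration by parts against $\sup_{r\leqslant t}X_r^2$ and optional projection give
\begin{equation}\label{carleson}
\E\int_0^TX_t^2f_tdt\leqslant\|f\|_*\,\E\Big[\sup_tX_t^2\Big],\qquad X\in\Stwo .
\end{equation}

The state equation is
\begin{equation}\label{SDE}
dX_t=(A_tX_t+u_t'B_t)dt+(X_tC_t'+u_t'D_t)dW_t,\qquad X_0=x\in\R,
\end{equation}
where $A$ is real, $B,C$ are $\R^n$-valued and $D$ is $\R^{n\times n}$-valued. The following is in force throughout.

\medskip\noindent\textbf{Assumption (A$_0$)} $D$ is bounded, $DD'\geqslant\delta I_{n\times n}$ for some $\delta>0$, and $\int_0^T\kappa_tdt<\infty$ a.s., where
$$
\lambda:=D^{-1}B,\qquad\kappa:=|A|+|\lambda|^2+|C|^2 .
$$

We write $v=D'u$, so that $u'B=v'\lambda$, and $u\in L^2_{\mathbb{F}}$ if and only if $v\in L^2_{\mathbb{F}}$. Set
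$$
\xi_t:=\int_0^t\Big(\lambda'C-\frac12|\lambda|^2\Big)dr-\int_0^t\lambda'dW,\qquad
H_t:=e^{\xi_t-\int_0^tA\,dr},\qquad
\Phi_t:=e^{\int_0^tA\,dr}\,\mathcal{E}\Big(\int C'dW\Big)_t .
$$
Note that $\Phi$ is the process $H$ of the triple $(-A,-C,0)$ in place of $(A,\lambda,C)$. By It\^o's formula, \eqref{SDE} is equivalent to
\begin{equation}\label{voc}
d(X_t/\Phi_t)=\Phi_t^{-1}v_t'\big((\lambda_t-C_t)dt+dW_t\big),
\end{equation}
so it has a unique solution $X^u$ for each $u\in\Pi:=L^2_{\mathbb{F}}$. Since $dH=H[(\lambda'C-A)dt-\lambda'dW]$, an It\^o process $X$ with $X_0=x$ and diffusion coefficient $\Sigma$ satisfies
\begin{equation}\label{deflate}
X\text{ solves \eqref{SDE} with }v=\Sigma-XC\quad\Longleftrightarrow\quad HX\text{ is a local martingale}.
\end{equation}

The admissible controls are
$$
\Pi_x:=\{u\in\Pi\mid X^u\in\Stwo\}.
$$
This set is never empty (see the proof of Theorem \ref{equal}), and it equals $\Pi$ in the setting of \cite{CHL}. Let $\mathcal{A}$ be the set of $\eta$ for which $\Lambda^\eta:=\mathcal{E}(\int\eta'dW)$ is a square integrable martingale, and let $d\mathbb{P}^\eta=\Lambda^\eta_Td\mathbb{P}$. By martingale representation, every strictly positive element of $L^2:=L^2(\mathcal{F}_T)$ with mean one is of the form $\Lambda_T^\eta$, $\eta\in\mathcal{A}$. For $\theta>0$, the robust control problem is
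\begin{equation}\label{MMV}
V:=\sup_{u\in\Pi_x}\inf_{\eta\in\mathcal{A}}J(u,\eta),\qquad
J(u,\eta):=\E^{\mathbb{P}^\eta}\Big[X_T^u+\frac1{2\theta}(\Lambda_T^\eta-1)\Big].
\end{equation}

Given $a_+,a_-,b,c\in[0,\infty)$, let $\mathcal{C}=\mathcal{C}(a_+,a_-,b,c)$ be the class of all coefficients satisfying (A$_0$) and
\begin{equation}\label{class}
[A^+]\leqslant a_+,\qquad[A^-]\leqslant a_-,\qquad[|\lambda|^2]\leqslant b,\qquad[|C|^2]\leqslant c .
\end{equation}
Its members have $\|\kappa\|_*<\infty$. By \eqref{sub}, the coefficients of \cite{CHL} belong to $\mathcal{C}(0,0,0,0)$. With $\Psi$ from \eqref{Psi}, put
$$
s_+:=a_++\Psi(c,0),\qquad s_-:=a_-+\Psi(b,c).
$$
For $m>0$ and $0\leqslant k<1+m$, the concave polynomial $Q(g):=m+g-kg^2$ is positive on $[0,1]$. We denote
$$
I(g):=\int_g^1\frac{dy}{Q(y)},\qquad I_0:=I(0).
$$

\begin{lemma}\label{psi}
{\rm(i)} $\Psi$ is nondecreasing in each variable, $\Psi(b+\varepsilon,c+\varepsilon)\downarrow\Psi(b,c)$ as $\varepsilon\downarrow0$, and $\Psi(0,c)=0$.

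{\rm(ii)} For $b>0$ and $c\geqslant0$ there are $m>0$ and $0\leqslant k<1+m$ such that
\begin{equation}\label{foc}
b=2\int_0^1\frac{g\,dg}{Q(g)^2},\qquad c=2k^2\int_0^1\frac{g^3dg}{Q(g)^2}.
\end{equation}
Whenever \eqref{foc} holds, $\Psi(b,c)=1/Q(1)$.

{\rm(iii)} $\Psi(b,0)$ is the root $\alpha\in[0,1)$ of $b=-2\alpha-2\ln(1-\alpha)$. In particular $\Psi(2\ln2-1,0)=\frac12$.
\end{lemma}
\begin{proof}
(i) The first two claims hold for any infimum of nondecreasing affine functions. For the third, take $k=m\to\infty$ and use dominated convergence, noting that $g/Q(g)\leqslant1$ in this case.

(ii) Let $\Theta(m,k)$ be the expression in braces in \eqref{Psi}. It is convex, because $Q(g)$ is affine in $(m,k)$. Suppose $c>0$, and extend $\Theta$ by the same formula to $m\geqslant0$, $0\leqslant k\leqslant1+m$. The extension is lower semicontinuous by Fatou's lemma. It is infinite for $k=0$ and for $k=1+m$, and it is at least $mb/2$. Hence it has a minimizer, with $0<k<1+m$. For fixed $k\in[0,1)$ we have $\partial_m\Theta=\frac b2-\int_0^1gQ^{-2}dg\to-\infty$ as $m\downarrow0$, so the minimizer has $m>0$. The first order conditions are \eqref{foc}. If $c=0$, the infimum over $k$ is the limit as $k\downarrow0$. We then put $k=0$, omit the term $c/(2k)$, and argue in the variable $m$ alone.

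By convexity, any solution of \eqref{foc} is a minimizer. Substituting \eqref{foc} into $\Theta$ gives
$$
\Psi(b,c)=\int_0^1\frac{mg+kg^3+gQ(g)}{Q(g)^2}dg=\int_0^1\frac{2mg+g^2}{Q(g)^2}dg=\frac{g^2}{Q(g)}\bigg|_0^1=\frac1{Q(1)} .
$$

(iii) For $b>0$ and $k=0$, \eqref{foc} reads $b=2\ln(1+\frac1m)-\frac2{1+m}$, and $\Psi(b,0)=\frac1{1+m}$. The case $b=0$ is contained in (i).
\end{proof}

\section{Sharp estimates for the state equation}\label{s3}

\subsection{A maximal inequality}

\begin{Theorem}\label{maximal}
Suppose that
\begin{equation}\label{global}
\|A^-\|_*\leqslant a,\qquad\||\lambda|^2\|_*\leqslant b,\qquad\||C|^2\|_*\leqslant c,
\end{equation}
and put $s=a+\Psi(b,c)$. Then, for all stopping times $\tau$ and all $p>0$ with $ps<1$,
\begin{equation}\label{max}
\E_\tau\Big[\sup_{t\geqslant\tau}\ln\frac{H_t}{H_\tau}\Big]\leqslant s,\qquad
\E_\tau\Big[\sup_{t\geqslant\tau}\Big(\frac{H_t}{H_\tau}\Big)^p\Big]\leqslant\frac1{1-ps}.
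\end{equation}
\end{Theorem}
\begin{proof}
Fix $m>0$ and $0<k<1+m$. Let $\gamma$ be the inverse function of $I$ on $[0,I_0]$, and let $\gamma=0$ on $[I_0,\infty)$. Thus $\gamma(0)=1$, and $\dot\gamma=-Q(\gamma)$ on $[0,I_0)$. The function $F(y):=\int_0^y\gamma(z)dz$ is $C^1$ and piecewise $C^2$, and
$$
0\leqslant F\leqslant F(I_0)=\int_0^1\frac{g\,dg}{Q(g)} .
$$
For $t\geqslant\tau$ let $\bar\xi_t=\sup_{\tau\leqslant r\leqslant t}\xi_r$, $y_t=\bar\xi_t-\xi_t$ and $\gamma_t=\gamma(y_t)$. The measure $d\bar\xi$ is carried by $\{y=0\}$, where $\gamma_t=1$. It\^o's formula for $F(y)$ therefore gives
$$
\bar\xi_T-\xi_\tau=F(y_T)+\int_\tau^T\mathbf 1_{\{y_t<I_0\}}\Big(\gamma_t\lambda_t'C_t+\frac{Q(\gamma_t)-\gamma_t}2|\lambda_t|^2\Big)dt-\int_\tau^T\gamma_t\lambda_t'dW_t .
$$
The expression in parentheses equals
$$
\frac m2|\lambda_t|^2+\frac1{2k}|C_t|^2-\frac1{2k}|C_t-k\gamma_t\lambda_t|^2,
$$
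and the stochastic integral is a square integrable martingale. Hence
$$
\E_\tau[\bar\xi_T-\xi_\tau]\leqslant F(I_0)+\frac{mb}2+\frac c{2k}.
$$
Taking the infimum over $(m,k)$ and adding $\E_\tau\int_\tau^TA^-dt\leqslant a$ proves the first inequality in \eqref{max}.

Next let $U_t=\sup_{\tau\leqslant r\leqslant t\vee\tau}\ln(H_r/H_\tau)$. For any stopping time $\sigma$,
$$
U_T-U_\sigma\leqslant\sup_{t\geqslant\sigma\vee\tau}\ln\frac{H_t}{H_{\sigma\vee\tau}} .
$$
The first inequality, applied at $\sigma\vee\tau$, shows that $\E_\sigma[U_T-U_\sigma]\leqslant s$. Now \eqref{energy} gives the second.
\end{proof}

\begin{corollary}\label{moments}
Let the coefficients belong to $\mathcal{C}$ and let $p>0$. If $ps_-<1$, then $\E_\tau[\sup_{t\geqslant\tau}(H_t/H_\tau)^p]\leqslant K$ for all $\tau$. If $ps_+<1$, the same holds for $\Phi$.
\end{corollary}
\begin{proof}
By Lemma \ref{psi}(i), choose $\varepsilon>0$ such that $s:=a_-+\varepsilon+\Psi(b+\varepsilon,c+\varepsilon)$ satisfies $ps<1$. Take a partition $0=t_0<\dots<t_N=T$ so fine that each triple $(A,\lambda,C)\mathbf 1_{(t_i,t_{i+1}]}$ satisfies \eqref{global} with the constants $a_-+\varepsilon$, $b+\varepsilon$, $c+\varepsilon$. With $\tau_i=\tau\vee t_i$,
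$$
\sup_{t\geqslant\tau}\frac{H_t}{H_\tau}\leqslant\prod_{i=0}^{N-1}\ \sup_{\tau_i\leqslant t\leqslant\tau_{i+1}}\frac{H_t}{H_{\tau_i}} .
$$
Successive conditioning and Theorem \ref{maximal} give the bound $(1-ps)^{-N}$. For $\Phi$, apply this to the triple $(-A,-C,0)$.
\end{proof}

\subsection{Extremal coefficients}

Equality in the proof of Theorem \ref{maximal} asks for $C=k\gamma\lambda$, and for the coefficients to be switched off when the drawdown of $\xi$ reaches $I_0$. We realize this below, using a time change that is customary in BMO counterexamples (see, e.g., \cite{FMW}). Ideally $-\int A\,dt$ would be a multiple of the running maximum of $\xi$, which is not absolutely continuous. Step 3 smooths it without increasing the norm and with a bounded loss. This is what allows us to reach the endpoint $ps=1$.

\begin{Theorem}\label{example}
Let $a,b,c\geqslant0$ and $s=a+\Psi(b,c)$. There are coefficients with $D=I_{n\times n}$ and $A\leqslant0$ which satisfy \eqref{global} and have the following properties.
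\begin{itemize}
\item[\rm(i)] $\E[H_T^p]=\infty$ for every $p$ with $ps\geqslant1$.
\item[\rm(ii)] $\sup_{r\leqslant t}H_r\leqslant KH_t$ for all $t$.
\item[\rm(iii)] If $a=0$, both inequalities in \eqref{max} are equalities for $\tau=0$.
\end{itemize}
\end{Theorem}
\begin{proof}
\textbf{Step 1: a reflected Brownian motion.} The process $\int_0^t(T-r)^{-1/2}dW_{1,r}$, $t<T$, is a time-changed Brownian motion whose clock tends to infinity. So it falls one unit below its running maximum at a first time $\tau_*<T$. Set
$$
\rho_t=\frac{\mathbf 1_{\{t<\tau_*\}}}{\sqrt{T-t}},\qquad\beta_t=\int_0^t\rho_rdW_{1,r},\qquad S_t=\sup_{r\leqslant t}\beta_r,\qquad G_t=1+\beta_t-S_t .
$$
Then $0\leqslant G\leqslant1$, $G_0=1$, $G_T=0$, and $dS$ is carried by $\{G=1\}$.

For a continuous $\varphi\geqslant0$ on $[0,1]$, let $w(y)=2\int_0^1(y\wedge g)\varphi(g)dg$. Since $\ddot w=-2\varphi$ and $\dot w(1)=0$, the process $w(G)+\int\varphi(G)\rho^2dt$ is a local martingale. As $w$ is bounded and $w(0)=0$, localization gives
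\begin{equation}\label{green}
\E_\tau\int_\tau^T\varphi(G_t)\rho_t^2dt=w(G_\tau)\leqslant2\int_0^1g\varphi(g)dg,
\end{equation}
with equality for $\tau=0$. Taking $\varphi=1$ shows that $\beta$ is a square integrable martingale, whence
\begin{equation}\label{remain}
\E_\tau[S_T-S_\tau]=G_\tau .
\end{equation}
For $y>0$, let $\sigma_y=\inf\{t:S_t\geqslant y\}\wedge T$ and $E_y=\{S_T\geqslant y\}$. We have $d(Ge^S)=e^Sd\beta$ and $G_{\sigma_y}=\mathbf 1_{E_y}$. Therefore
\begin{equation}\label{tail}
e^y\mathbf 1_{E_y}=1+\int_0^{\sigma_y}e^{S_t}d\beta_t,\qquad\mathbb{P}(E_y)=e^{-y}.
\end{equation}

\noindent\textbf{Step 2: the coefficients $B$ and $C$.} Suppose $b>0$. Take $(m,k)$ from Lemma \ref{psi}(ii), let $e_1$ be the first unit vector, and define
\begin{equation}\label{BC}
B_t=\lambda_t=-\frac{\rho_t}{Q(G_t)}e_1,\qquad C_t=kG_t\lambda_t .
\end{equation}
By \eqref{green} and \eqref{foc}, $\||\lambda|^2\|_*=b$ and $\||C|^2\|_*=c$. Since $\dot Q(g)=1-2kg$, It\^o's formula yields
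$$
-dI(G_t)=\frac{d\beta_t}{Q(G_t)}+\frac{kG_t-\frac12}{Q(G_t)^2}\rho_t^2dt-\frac{dS_t}{Q(1)}=d\xi_t-\Psi(b,c)\,dS_t ,
$$
that is,
\begin{equation}\label{xi}
\xi_t=\Psi(b,c)S_t-I(G_t).
\end{equation}
If $b=0$, we take $B=C=0$. Then \eqref{xi} holds with $I$ and $I_0$ replaced by $0$.

\smallskip\noindent\textbf{Step 3: the coefficient $A$.} Define
$$
\vartheta_t=\exp\big(-e^{S_t}(1-G_t)\big),\qquad\Gamma_t=\frac12\int_0^te^{S_r}\vartheta_r\rho_r^2dr,\qquad A_t=-\frac a2e^{S_t}\vartheta_t\rho_t^2 .
$$
The function $\chi(y,z)=e^{-y}(1-\exp(-e^yz))$ satisfies $0\leqslant\chi\leqslant z$ for $z\geqslant0$, as well as $\partial_y\chi(y,0)=0$ and $\partial_z\chi(y,0)=1$. Applying It\^o's formula to $\chi(S,1-G)$, we obtain
\begin{equation}\label{Gamma}
\Gamma_t=S_t-\chi(S_t,1-G_t)-\int_0^t\vartheta_rd\beta_r .
\end{equation}
The last term is a square integrable martingale, because $0<\vartheta\leqslant1$. By \eqref{remain},
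$$
\E_\tau[\Gamma_T-\Gamma_\tau]\leqslant G_\tau+\chi(S_\tau,1-G_\tau)\leqslant1 .
$$
Hence $\|A^-\|_*\leqslant a$. Furthermore, \eqref{tail} and the It\^o isometry give
$$
\E\Big[\int_0^{\sigma_y}\vartheta\,d\beta\ \Big|\ E_y\Big]=\E\int_0^{\sigma_y}e^{S_t}\vartheta_t\rho_t^2dt=2\E[\Gamma_{\sigma_y}]\leqslant2 .
$$
On $E_y$, formula \eqref{Gamma} shows that $\Gamma_T\geqslant\Gamma_{\sigma_y}=y-\int_0^{\sigma_y}\vartheta\,d\beta$. Consequently
\begin{equation}\label{loss}
\E[\Gamma_T\mid E_y]\geqslant y-2 .
\end{equation}

\noindent\textbf{Step 4: conclusion.} We have $\ln H=\Psi(b,c)S+a\Gamma-I(G)$. This gives (ii) with $K=e^{I_0}$. If $a=0$, then $\sup_t\ln H_t=sS_T$, and $S_T$ is exponential with mean one. This gives (iii). Finally, let $ps\geqslant1$. By Jensen's inequality and \eqref{loss},
$$
\E[H_T^p\mathbf 1_{E_y}]\geqslant e^{-y}\exp\big(p(sy-2a-I_0)\big)\geqslant e^{-p(2a+I_0)}\qquad\text{for all }y>0 .
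$$
Since $\mathbb{P}(E_y)\to0$ as $y\to\infty$, the variable $H_T^p$ is not integrable.
\end{proof}

\begin{remark}\label{strict}
Estimating $\mathcal{E}(-\int\lambda'dW)$ and $\int\lambda'C\,dt$ separately leads to the constant $\Psi(b,0)+\sqrt{bc}$. For $b,c>0$ this is never optimal. Indeed, the coefficients \eqref{BC} have $\lambda'C\geqslant0$, so Theorem \ref{maximal}, applied to $(0,\lambda,0)$, gives
$$
\Psi(b,c)=\E\Big[\sup_t\xi_t\Big]\leqslant\Psi(b,0)+\E\int_0^T\lambda_t'C_tdt<\Psi(b,0)+\sqrt{bc}.
$$
The last inequality is strict because, by \eqref{green}, $C=kG\lambda$ is not a constant multiple of $\lambda$.
\end{remark}

\subsection{Square integrability of the state}

The next theorem gives the exact range of \cite[Lemma 2.1]{CHL}.

\begin{Theorem}\label{state}
If $s_+<\frac12$, then for every member of $\mathcal{C}$ there is a constant $K$ such that
$$
\E\Big[\sup_t|X_t^u|^2\Big]\leqslant K\Big(x^2+\E\int_0^T|u_t|^2dt\Big),\qquad x\in\R,\ u\in\Pi ,
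$$
so that $\Pi_x=\Pi$. If $s_+\geqslant\frac12$, then $\mathcal{C}$ contains coefficients for which $\E[|X_T^0|^2]=\infty$ for every $x\neq0$.
\end{Theorem}
\begin{proof}
Let $s_+<\frac12$. Choose $q>2$ and $\varepsilon>0$ with $q(s_++\varepsilon[\kappa])<1$, and put
$$
\widetilde\Phi_t=\Phi_te^{\varepsilon\int_0^t\kappa\,dr},\qquad N_t=\E_t[\widetilde\Phi_T^q],\qquad P_t=N_t^{2/q}\,\widetilde\Phi_t^{-2}.
$$
Corollary \ref{moments}, with $A+\varepsilon\kappa$ in place of $A$, shows that $N$ is well defined and that $P\leqslant K$. By Jensen's inequality, $P\geqslant e^{-2\|\kappa\|_*}$. Write $dN=N\nu'dW$ and $\alpha=2/q\in(0,1)$. By \eqref{voc}, the drift of $PX^2=N^\alpha(X/\widetilde\Phi)^2$ is
$$
P\Big(-2\varepsilon\kappa X^2-\frac{\alpha(1-\alpha)}2|\nu|^2X^2+2Xv'(\lambda-C+\alpha\nu)+|v|^2\Big).
$$
Since $|\lambda-C|^2\leqslant2\kappa$, Young's inequality bounds this by $P(-\varepsilon\kappa X^2+K|v|^2)$. After localization,
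\begin{equation}\label{lyap}
\E\int_0^T\kappa_tX_t^2dt\leqslant K\Big(x^2+\E\int_0^T|v_t|^2dt\Big).
\end{equation}
Both $|XC+v|^2$ and the drift of $X^2$ are at most $K(\kappa X^2+|v|^2)$. Let $\sigma=\inf\{t:|X_t|\geqslant j\}\wedge T$. The Burkholder--Davis--Gundy and Young inequalities give
$$
\E\Big[\sup_{t\leqslant\sigma}X_t^2\Big]\leqslant x^2+K\,\E\int_0^T(\kappa_tX_t^2+|v_t|^2)dt+\frac12\E\Big[\sup_{t\leqslant\sigma}X_t^2\Big].
$$
We absorb the last term, use \eqref{lyap} and let $j\to\infty$.

Let $s_+\geqslant\frac12$, and let $(A^*,B^*,0,I_{n\times n})$ be the coefficients of Theorem \ref{example} for the parameters $(a_+,c,0)$, with associated process $H^*$. Then $(-A^*,0,-B^*,I_{n\times n})\in\mathcal{C}$, and its uncontrolled state satisfies $X_T^0=x\Phi_T=xH_T^*\notin L^2$.
\end{proof}

\section{Comparison with the mean-variance problem}\label{s4}

In this section only (A$_0$) is assumed. The MV problem is
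\begin{equation}\label{MV}
V^{\mathrm{MV}}:=\sup_{u\in\Pi_x}M(X_T^u),\qquad M(\zeta):=\E[\zeta]-\frac\theta2\mathrm{Var}(\zeta).
\end{equation}
The duality used below is familiar from \cite{MMRT,SL,Cer}. The point is that it can be carried out within $\Pi_x$ without any bound on $A,B,C$.

\begin{Theorem}\label{equal}
Under assumption {\rm(A$_0$)}, $V=V^{\mathrm{MV}}$. This value is $+\infty$ if $H_T\notin L^2$, and it is finite if $H\in\Stwo$. Whenever it is finite, there is $\hat\eta\in\mathcal{A}$ with $\Lambda_T^{\hat\eta}=\hat\Lambda:=H_T/\E[H_T]$, and
\begin{equation}\label{value}
V=J(u,\hat\eta)=\frac x{\E[H_T]}+\frac1{2\theta}\big(\E[\hat\Lambda^2]-1\big)\qquad\text{for all }u\in\Pi_x .
\end{equation}
In this case, for each of the problems \eqref{MMV} and \eqref{MV}, a control $u\in\Pi_x$ is optimal if and only if $X_T^u+\hat\Lambda/\theta$ is constant.
\end{Theorem}
\begin{proof}
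\textbf{Step 1: reachable claims.} Let $\tau_j=\inf\{t:|\ln H_t|+\int_0^t\kappa\,dr\geqslant j\}$, with $\inf\emptyset=\infty$. Let $\mathcal{D}$ be the space of bounded $\zeta\in L^2$ that vanish on $\{\tau_j\leqslant T\}$ for some $j$. It is dense in $L^2$, and $\ell(\zeta):=\E[H_T\zeta]$ is a nonzero linear functional on it.

For such $\zeta$ and $j$, the martingale $\E_t[H_T\zeta]=\ell(\zeta)+\int_0^tz'dW$ is bounded and vanishes from $\tau_j$ on. Hence $X_t=\E_t[H_T\zeta]/H_t$ is bounded. By \eqref{deflate} it solves the state equation with initial value $\ell(\zeta)$ and $v=z/H+X(\lambda-C)$. This $v$ vanishes after $\tau_j$, and so belongs to $L^2_{\mathbb{F}}$. Thus the affine space $\mathcal{R}=\{X_T^u\mid u\in\Pi_x\}$ contains the nonempty level set $\{\zeta\in\mathcal{D}\mid\ell(\zeta)=x\}$.

If $H_T\notin L^2$, then $\ell$ is unbounded for the $L^2$ norm, so the level set is dense in $L^2$. If $H_T\in L^2$, the level set is dense in the closed hyperplane $\mathcal{H}=\{\zeta\in L^2\mid\E[H_T\zeta]=x\}$, so the closure $\overline{\mathcal{R}}$ is either $\mathcal{H}$ or $L^2$. If $H\in\Stwo$, then $HX^u$ is a true martingale for every $u\in\Pi_x$, and $\overline{\mathcal{R}}=\mathcal{H}$.

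\smallskip\noindent\textbf{Step 2: the values.} For $\zeta,\Lambda\in L^2$ with $\E[\Lambda]=1$,
\begin{equation}\label{square}
\E[\Lambda\zeta]+\frac1{2\theta}\big(\E[\Lambda^2]-1\big)=M(\zeta)+\frac\theta2\mathrm{Var}\Big(\zeta+\frac\Lambda\theta\Big).
\end{equation}
Hence $M(X_T^u)\leqslant J(u,\eta)$ for all $u$ and $\eta$, and $V^{\mathrm{MV}}\leqslant V$. Since $M$ is continuous on $L^2$, $V^{\mathrm{MV}}$ is the supremum of $M$ over $\overline{\mathcal{R}}$. If $\overline{\mathcal{R}}=L^2$, both values are therefore infinite.

Suppose $\overline{\mathcal{R}}=\mathcal{H}$, and call $R_0$ the right side of \eqref{value}. Then $J(u,\hat\eta)=R_0$ for all $u\in\Pi_x$, so $V\leqslant R_0$. The hyperplane contains a variable $\zeta$ for which $\zeta+\hat\Lambda/\theta$ is constant, and $M(\zeta)=R_0$ by \eqref{square}. Thus $V=V^{\mathrm{MV}}=R_0$.

\smallskip\noindent\textbf{Step 3: the optimal controls.} By \eqref{square}, $M(X_T^u)=R_0$ exactly when $X_T^u+\hat\Lambda/\theta$ is constant, and such a control is also optimal for \eqref{MMV}. Conversely, let $u$ be optimal for \eqref{MMV}. Then $\hat\eta$ minimizes $J(u,\cdot)$. If $\zeta$ is bounded and $\E[\hat\Lambda\zeta]=0$, then $\hat\Lambda(1+\varepsilon\zeta)$ is an admissible density for small $|\varepsilon|$. Differentiation at $\varepsilon=0$ gives $\E[\hat\Lambda\zeta(X_T^u+\hat\Lambda/\theta)]=0$. As $\hat\Lambda>0$, the variable $X_T^u+\hat\Lambda/\theta$ is constant.
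\end{proof}

\section{Thresholds for the robust control problem}\label{s5}

\subsection{BSDEs with BMO coefficients}

The two equations of \cite{CHL} are
\begin{equation}\label{h}
dh_t=\Big[(\lambda_t'C_t-A_t)h_t+\lambda_t'L_t+\frac{|L_t|^2}{h_t}\Big]dt+L_t'dW_t,\qquad h_T=1,
\end{equation}
and, with $\phi:=\lambda+L/h$,
\begin{equation}\label{Y}
dY_t=\big[-|\phi_t|^2Y_t+2\phi_t'Z_t\big]dt+Z_t'dW_t,\qquad Y_T=1 .
\end{equation}
By a \emph{positive solution} we mean one whose first component is continuous and strictly positive and whose second component is pathwise square integrable. It\^o's formula gives the following reformulation. A positive It\^o process $h$ with $h_T=1$ and diffusion coefficient $L$ solves \eqref{h} if and only if $H/h$ is a local martingale, and then
\begin{equation}\label{Lam}
\Lambda:=\frac{h_0H}h=\mathcal{E}\Big(-\int\phi'dW\Big).
\end{equation}
An It\^o process $Y$ with $Y_T=1$ and diffusion coefficient $Z$ solves \eqref{Y} if and only if $\Lambda^2Y$ is a local martingale.

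\begin{lemma}\label{lemh}
Let the coefficients belong to $\mathcal{C}$, with $s_-<1$. Then \eqref{h} has a unique positive solution for which $h$ and $1/h$ are bounded. It is given by $h_t=H_t/\E_t[H_T]$, and $L,\phi\in\BMO$.
\end{lemma}
\begin{proof}
Corollary \ref{moments} gives $\E_t[H_T/H_t]\leqslant K$. For stopping times $\tau\leqslant\sigma$,
\begin{equation}\label{jensen}
\E_\tau\Big[-\ln\frac{H_\sigma}{H_\tau}\Big]=\E_\tau\int_\tau^\sigma\Big(A-\lambda'C+\frac12|\lambda|^2\Big)dt\leqslant\|\kappa\|_* ,
\end{equation}
so $\E_t[H_T/H_t]\geqslant e^{-\|\kappa\|_*}$ by Jensen's inequality. Thus the stated $h$ is bounded above and away from zero. It is an It\^o process by martingale representation, and it solves \eqref{h} because $H/h$ is a martingale. For any positive solution with $1/h$ bounded, the local martingale $H/h$ is dominated by a multiple of the integrable variable $\sup_tH_t$. It therefore equals $\E_t[H_T]$, which proves uniqueness. Finally, by \eqref{Lam},
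$$
\frac12\int_\tau^\sigma|\phi|^2dt=-\int_\tau^\sigma\phi'dW+\ln\frac{h_\sigma}{h_\tau}-\ln\frac{H_\sigma}{H_\tau}.
$$
Localization and \eqref{jensen} yield $\phi\in\BMO$, and hence $L=h(\phi-\lambda)\in\BMO$.
\end{proof}

\begin{lemma}\label{lemY}
Let the coefficients belong to $\mathcal{C}$, with $s_-<\frac12$, and let $(h,L)$ be as in Lemma \ref{lemh}. Then \eqref{Y} has a unique solution with $Y$ bounded. It is given by $Y_t=\E_t[\Lambda_T^2]/\Lambda_t^2\geqslant1$, and $Z\in\BMO$.
\end{lemma}
\begin{proof}
By Corollary \ref{moments}, $H,\Lambda\in\Stwo$, and $Y_t=h_t^2\,\E_t[(H_T/H_t)^2]$ is bounded. It solves \eqref{Y} because $\Lambda^2Y$ is a martingale, and $Y\geqslant1$ by Jensen's inequality. For any bounded solution, the local martingale $\Lambda^2Y$ has an integrable supremum, which gives uniqueness. The drift of $Y^2$ is
$$
-2|\phi|^2Y^2+4Y\phi'Z+|Z|^2\geqslant\frac12|Z|^2-10Y^2|\phi|^2 .
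$$
Since $Y$ is bounded and $\phi\in\BMO$, localization gives $Z\in\BMO$.
\end{proof}

\subsection{Optimal pair below the threshold}

The formulas in the next theorem are those of \cite[Theorems 3.3 and 4.1]{CHL}.

\begin{Theorem}\label{pair}
Let the coefficients belong to $\mathcal{C}$, with $s_-<\frac12$. With the solutions of Lemmas \ref{lemh} and \ref{lemY}, define
\begin{equation}\label{opt}
\hat\eta=-\phi,\qquad\hat X=\frac{\theta h_0x+Y_0-\Lambda Y}{\theta h},\qquad
\hat u=(hD')^{-1}\Big(\frac\Lambda\theta(\phi Y-Z)-\hat XL-h\hat XC\Big).
\end{equation}
Then $(\hat u,\hat\eta)$ is a saddle point of $J$ on $\Pi_x\times\mathcal{A}$, the control $\hat u$ is the unique optimal control of both \eqref{MMV} and \eqref{MV}, and
\begin{equation}\label{optvalue}
V=V^{\mathrm{MV}}=h_0x+\frac1{2\theta}(Y_0-1).
\end{equation}
\end{Theorem}
\begin{proof}
We have $\hat X\in\Stwo$ and $\hat X_0=x$, and
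$$
\theta h_0H\hat X=(\theta h_0x+Y_0)\Lambda-\Lambda^2Y
$$
is a martingale. If $\Sigma$ is the diffusion coefficient of $\hat X$, then that of $h\hat X$ is $h\Sigma+\hat XL=\Lambda(\phi Y-Z)/\theta$. Hence $D'\hat u=\Sigma-\hat XC$, and $\hat X$ is the state of $\hat u$ by \eqref{deflate}. Since $\Lambda,\hat X\in\Stwo$ and $\phi,Z,L,C\in\BMO$, inequality \eqref{carleson} shows that $\hat u\in\Pi_x$.

Next, $H\in\Stwo$, $\Lambda^{\hat\eta}=\Lambda$, $\Lambda_T=H_T/\E[H_T]$, and $\hat X_T+\Lambda_T/\theta$ is constant. Theorem \ref{equal} gives the optimality of $\hat u$, formula \eqref{optvalue}, and
$$
J(u,\hat\eta)=J(\hat u,\hat\eta)=V\leqslant J(\hat u,\eta)\qquad\text{for all }(u,\eta)\in\Pi_x\times\mathcal{A}.
$$
If $u$ is another optimal control, then $X_T^u-\hat X_T$ is constant. The martingale $H(X^u-\hat X)$ starts at zero, so this constant is zero and $X^u=\hat X$. Comparing diffusion coefficients gives $u=\hat u$.
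\end{proof}

\subsection{Sharpness}

\begin{Theorem}\label{main}
Fix $x\in\R$, $\theta>0$ and $a_+,a_-,b,c\in[0,\infty)$. Equation \eqref{h} has a positive solution for every member of $\mathcal{C}$ if and only if $a_-+\Psi(b,c)<1$. Moreover, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $a_-+\Psi(b,c)<\frac12$.
\item[\rm(b)] For every member of $\mathcal{C}$, the equations \eqref{h} and \eqref{Y} have positive solutions.
\item[\rm(c)] For every member of $\mathcal{C}$, the common value of \eqref{MMV} and \eqref{MV} is finite.
\item[\rm(d)] For every member of $\mathcal{C}$ for which this value is finite, \eqref{MMV} (equivalently, \eqref{MV}) has an optimal control.
\end{itemize}
\end{Theorem}
\begin{proof}
Sufficiency of the two inequalities follows from Lemmas \ref{lemh} and \ref{lemY} and Theorem \ref{pair}. We prove necessity in two steps.

\smallskip\noindent\textbf{Step 1: no solution and infinite value.} The coefficients of Theorem \ref{example} for the parameters $(a_-,b,c)$ belong to $\mathcal{C}$. If \eqref{h} has a positive solution, then $H/h$ is a supermartingale, so $\E[H_T]\leqslant1/h_0$. This is impossible for $s_-\geqslant1$. If \eqref{Y} also has a positive solution, then $\Lambda^2Y$ is a supermartingale, so $h_0^2\,\E[H_T^2]\leqslant Y_0$. For $s_-\geqslant\frac12$ we have $H_T\notin L^2$. Hence (b) fails, and (c) fails by Theorem \ref{equal}.

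\smallskip\noindent\textbf{Step 2: a finite value that is not attained.} Let $s_-\geqslant\frac12$. Carry out the same construction on $[T/2,T]$ with the Brownian motion $W-W_{T/2}$, and put $A=0$, $B=C=0$ before $T/2$. The resulting process $H^*$ is independent of $\mathcal{F}_{T/2}$. For integers $j\geqslant2$, let
$$
\tau_j=\inf\{t:H_t^*\geqslant j\}\wedge T,\qquad q_j=\E[(H_{\tau_j}^*)^2].
$$
Then $q_j\leqslant j^2$, and $q_j\to\infty$ by Fatou's lemma. Choose $j_1<j_2<\cdots$ with $q_{j_i}\geqslant2^i$, and an $\mathcal{F}_{T/2}$-measurable variable $N$ that takes the value $j_i$ with probability proportional to $q_{j_i}^{-2}$. Thus
$$
\E[q_N]<\infty,\qquad\E[q_N^2]=\infty .
$$
Now switch off $A,B,C$ after the stopping time $\tau_N$. The new coefficients are still in $\mathcal{C}$, and $H_t=H^*_{t\wedge\tau_N}$, so that $\E_{T/2}[H_T^2]=q_N$. Theorem \ref{example}(ii) gives $\E[\sup_tH_t^2]\leqslant K\E[q_N]<\infty$. By Theorem \ref{equal} the value is finite, and an optimal control $u$ of either problem would satisfy $X_T^u=c_1-c_2H_T$ with constants $c_1\in\R$, $c_2>0$. Since $HX^u$ is a martingale and $H_{T/2}=1$, we would have
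$$
X_{T/2}^u=c_1\E_{T/2}[H_T]-c_2q_N .
$$
The first term is in $L^2$ and the second is not. This contradicts $u\in\Pi_x$, so (d) fails.
\end{proof}

\begin{remark}
All our counterexamples satisfy \eqref{class} with $\|\cdot\|_*$ in place of $[\,\cdot\,]$, so the thresholds are the same for these global norms. Under the global bounds and $s_-<\frac12$, Theorem \ref{maximal} and the identity in \eqref{jensen} give
$$
Y_0=\frac{\E[H_T^2]}{\E[H_T]^2}\leqslant\frac{\exp(2a_++b+2\sqrt{bc})}{1-2s_-}.
$$
For $a_-=0$ the extremal coefficients have $H_T=e^{s_-S_T-I_0}$, and hence $Y_0=(1-s_-)^2/(1-2s_-)$. So the order $(1-2s_-)^{-1}$ cannot be improved.
\end{remark}

\section{Applications to portfolio selection}\label{s6}

\subsection{Markets with a money market account}

Consider $n$ stocks with excess return vector $\mu$ and volatility matrix $\sigma$, together with a money market account with interest rate $r$. If $\pi$ denotes the amounts held in the stocks, the wealth satisfies
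$$
dX_t=(r_tX_t+\pi_t'\mu_t)dt+\pi_t'\sigma_tdW_t .
$$
We assume (A$_0$) for $(A,B,C,D)=(r,\mu,0,\sigma)$. Call a market \emph{regular} if, for all $x$ and $\theta$, every $\pi\in\Pi$ has its wealth in $\Stwo$, and the MMV and MV problems have a common optimal portfolio.

\begin{corollary}\label{market}
All markets with $[r^+]\leqslant a_+$, $[r^-]\leqslant a_-$ and $[|\sigma^{-1}\mu|^2]\leqslant b$ are regular if and only if
$$
a_+<\frac12,\qquad a_-<\frac12,\qquad b<2a_--1+2\ln\frac2{1+2a_-}.
$$
The optimal portfolio and the value are then given by \eqref{opt} and \eqref{optvalue}.
\end{corollary}
\begin{proof}
Here $c=0$, so $s_+=a_+$. By Lemma \ref{psi}(iii), the last two inequalities say that $\Psi(b,0)<\frac12-a_-$. Apply Theorems \ref{state}, \ref{pair} and \ref{main}.
\end{proof}

\begin{remark}
In \cite[Corollary 5.1]{CHL} it is assumed that $\|r^2\|_*<\infty$ and that $\mu$ is bounded. By \eqref{sub}, the exponent $2$ in the first condition can be replaced by any $q>1$. By Corollary \ref{market}, it cannot be replaced by $1$. For such interest rates, the second condition can be relaxed to $\||\sigma^{-1}\mu|^2\|_*<2\ln2-1$, that is, to a $\mathrm{BMO}_2$ norm smaller than $0.6215\ldots$, and the inequality must be strict.
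\end{remark}

\subsection{Markets with a risky reference asset}

Suppose now that the residual wealth is held in an asset with return $r_tdt+\varsigma_t'dW_t$, and that $\mu$ and $\sigma$ are the drifts and volatilities of the stocks in excess of those of this asset. Then
$$
dX_t=(r_tX_t+\pi_t'\mu_t)dt+(X_t\varsigma_t'+\pi_t'\sigma_t)dW_t ,
$$
which is \eqref{SDE} with $C=\varsigma$. We again assume (A$_0$), and define regular markets as before.

\begin{corollary}
All markets with $[|r|]=0$, $[|\sigma^{-1}\mu|^2]\leqslant b$ and $[|\varsigma|^2]\leqslant c$ are regular if and only if $c<2\ln2-1$ and $\Psi(b,c)<\frac12$. The critical curve $\Psi(b,c)=\frac12$ consists of the points
$$
b=\frac{4k^2-1+2\ln(2+2k)}{(1+2k)^3},\qquad
c=k-k(1+k)b-\frac{2(1+k)\ln(1+k)-2k\ln2}{1+2k},\qquad k\geqslant0 .
$$
\end{corollary}
\begin{proof}
The first claim follows from Theorems \ref{state}, \ref{pair} and \ref{main} and Lemma \ref{psi}(iii). By Lemma \ref{psi}(ii), the curve is given by \eqref{foc} with $Q(1)=2$, that is, with $m=1+k$. Then $Q(g)=(1+g)(1+k-kg)$, and
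$$
\frac{1+2k}{Q(g)}=\frac1{1+g}+\frac k{1+k-kg}.
$$
Integrating this identity and its square against $g\,dg$ gives
\begin{align*}
k\int_0^1\frac{g\,dg}{Q(g)}&=\frac{(1+k)\ln(1+k)-k\ln2}{1+2k},\\
(1+2k)^2\,\frac b2&=\ln2-\frac12+k-\ln(1+k)+2k\int_0^1\frac{g\,dg}{Q(g)} .
\end{align*}
These yield the formula for $b$. For $k>0$, the formula for $c$ follows from $\frac{mb}2+\frac c{2k}+\int_0^1gQ^{-1}dg=\frac12$. For $k=0$ it reads $c=0$, in agreement with \eqref{foc}.
\end{proof}

\begin{remark}
The value $k=1$ gives
$$
b=\frac{3+4\ln2}{27}\approx0.214,\qquad c=\frac{21-26\ln2}{27}\approx0.110 .
$$
Both numbers are well below $2\ln2-1\approx0.386$. In the corresponding extremal market $r=0$, the stochastic exponentials of $-\int(\sigma^{-1}\mu)'dW$ and $\int\varsigma'dW$ are both square integrable, and every $\pi\in\Pi$ has its wealth in $\Stwo$. Nevertheless the MMV and MV values are infinite.
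\end{remark}

\end{document}
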